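\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{counterexample}{Counterexample}[section]
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}
\title{When can Archimedean dependence hide scale outliers from the
sample maximum? A golden ratio threshold for Weibull-type tails}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:}
We ask how likely the largest observation of a multiple-outlier scale model is
to be an outlier when the sample has an Archimedean copula. The marginals are
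continuous with support $[0,\infty)$. Among $n$ observations there are
$p=n^{\gamma+o(1)}$ stochastically larger outliers, $0\le\gamma<1$, and the
cumulative hazard of a regular observation is asymptotically $c>1$ times that
of an outlier. For exponential samples, $c$ is the ratio of the means. We prove
that the infimum of this probability over all $n$-dimensional Archimedean
copulas is $n^{-\kappa+o(1)}$, where $\kappa$ is the value of an elementary
extremal problem. Positively dependent copulas already achieve this exponent.
The infimum equals the success probability $p/n$ of a blind guess, up to a
factor $n^{o(1)}$, if and only if $c\le(1+\sqrt5)/2$. For $\gamma=0$ there is a
second threshold: Archimedean copulas reach the exponent of the worst
exchangeable copula if and only if $c\le(1+\sqrt5)/2$ or $c\ge4$. Analogues for
the smallest observation hold under the corresponding lower tail condition.

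\section{Introduction}
Let $X_1,\dots,X_n$ be component lifetimes, and let $X_{1:n}$ and $X_{n:n}$ be
the lifetimes of the series and parallel systems built from them. In a
multiple-outlier scale model, $X_1,\dots,X_p$ have distribution function
$F_1(\lambda_1x)$, and the other $q=n-p$ variables have distribution function
$F_2(\lambda_2x)$. We call the first group the outliers and the second group
the regular observations.

Much is known about the distributions of order statistics in such models. For
independent samples, \citet{KX} studied their skewness, and \citet{BT} compared
maxima when the group sizes change. Dependent samples were considered by
\citet{NTA}. \citet{DK} coupled the two groups by an Archimedean copula, and
ordered the extremes as the scales, the group sizes and the generator vary.
These results describe how large an extreme is. They do not say which group it
comes from.

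For independent samples, the latter question is classical. The slippage test of
\citet{Mo} selects the population that contains the largest observation.
\citet{KS} showed that, in an exponential sample with one long-lived outlier,
the maximum is the order statistic most likely to be the outlier. More
recently, \citet{Ba} approximated exceedance probabilities between two
independent samples, and \citet{DR} obtained limit theorems for the index of
the maximum of independent variables with asymptotically proportional tails.
Under dependence, the closest work known to us is that of \citet{DFS}. They fix
a bivariate copula and minimize $\PP(X_1\le X_2)$ over stochastically ordered
marginals.

In this paper, we take the model of \citet{DK}, fix the marginals, and minimize
over the copula. Suppose that the outliers are stochastically larger, and put
\begin{equation}\label{defP}
P_n(C)=\PP\Big(\max_{i\le p}X_i>\max_{j>p}X_j\Big),
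\end{equation}
where $C$ is the copula of the sample. Every exchangeable copula gives
$P_n(C)\ge p/n$, which is the success probability of a blind guess. The
comonotone copula gives $P_n(C)=1$. One may therefore expect positive
dependence to expose the outliers. Can it hide them instead, and how well? We
have not found this question in the literature.

To describe the answer, take exponential marginals and a fixed number of
outliers, whose mean is $c>1$ times the regular mean. Under independence, $P_n$
has order $n^{-1/c}$. Write $\tau=(1+\sqrt5)/2$. We show that the infimum of
$P_n$ over Archimedean copulas is $n^{-\kappa+o(1)}$, where
\[
\kappa=
\begin{cases}
1, & 1<c\le\tau,\\
1/c+1/c^2, & \tau\le c\le2,\\
1/(c-1), & c\ge4.
\end{cases}
\]
For $2<c<4$ we obtain a variational formula and explicit bounds, which give
$1/c<\kappa<1/(c-1)$, but no closed form. Over all exchangeable copulas, the
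exponent is $\min\{1,1/(c-1)\}$. Thus the Archimedean assumption improves the
worst case by a power of $n$ exactly when $\tau<c<4$.

These results hold for all marginals satisfying the tail condition in
Assumption~\ref{A1}. The threshold $\tau$ is the same whenever
$p=n^{\gamma+o(1)}$ with $0\le\gamma<1$. The nearly least favourable generators
are completely monotone and depend on $n$. There is also a single such
generator that achieves the exponent along a subsequence of sample sizes.

Section 2 recalls Archimedean copulas and introduces the extremal problem that
defines $\kappa$. Subsection 3.1 treats the largest order statistic, and
Subsection 3.2 the smallest. Section 4 lists what remains open.

Monotonicity is meant in the weak sense unless stated otherwise. We write
$x_+=\max\{x,0\}$, $\log_n x=\log x/\log n$, and $\delta_x$ for the unit mass
at $x$.

\section{Basic notions}
\begin{definition}
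A \emph{generator} is a continuous decreasing function
$\psi:[0,\infty)\to[0,1]$, with $\psi(0)=1$ and $\psi(\infty)=0$, which is
strictly decreasing where it is positive. Let $\phi$ be its inverse on $(0,1]$,
and let $\phi(0)=\inf\{t:\psi(t)=0\}$. We denote by $\Psi_n$ the set of
generators for which
\[
C_\psi(u_1,\dots,u_n)=\psi\big(\phi(u_1)+\dots+\phi(u_n)\big)
\]
is a copula. We denote by $\Psi_\infty$ the set of generators
$\psi(t)=\EE e^{-tM}$, where $M$ is a positive random variable, called the
\emph{frailty}.
\end{definition}

Replacing $\psi(t)$ by $\psi(\alpha t)$, $\alpha>0$, does not change $C_\psi$.
Part (i) of the next lemma is contained in Theorem 2.2 of \citet{MN}, and part
(ii) is the construction of \citet{MO}.

\begin{lemma}\label{known}
\begin{itemize}
\item[(i)] If $n\ge2$, every $\psi\in\Psi_n$ is convex.
\item[(ii)] Let $\psi\in\Psi_\infty$ have frailty $M$, and let
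$\xi_1,\xi_2,\dots$ be independent standard exponential variables, independent
of $M$. Then $(\psi(\xi_1/M),\dots,\psi(\xi_n/M))$ has distribution function
$C_\psi$. In particular, $\Psi_\infty\subset\Psi_n$.
\end{itemize}
\end{lemma}

The generators in $\Psi_\infty$ are log-convex. Their copulas are therefore
positively dependent, in the sense that $C_\psi(u)\ge u_1\cdots u_n$. For a
convex generator we use the notation
\[
b(t)=1-\psi(t)\quad(t\ge0),\qquad a(s)=\phi(1-s)\quad(0\le s<1).
\]
Both functions are increasing and vanish at $0$, and $b(a(s))=s$. The function
$b$ is concave and $a$ is convex. Hence $a(s)/s$ is increasing.

We now introduce the extremal problem.

\begin{definition}\label{ladder}
Let $c>1$, $0\le\gamma<1$ and $k>0$. A \emph{$k$-ladder} is a finite sequence
$0=z_0<z_1<\dots<z_m$ such that $z_m\ge k$ and
\begin{equation}\label{L}
cz_i+\sum_{j\ge i:\ z_j<cz_i}(k+\gamma-z_j)_+\le1+z_{i-1},
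\qquad i=1,\dots,m.
\end{equation}
The \emph{masking exponent} $\kappa(c,\gamma)$ is the supremum of all $k$ for
which a $k$-ladder exists.
\end{definition}

The sum in \eqref{L} always contains the term $j=i$. Taking $i=1$ shows that
$k+\gamma<1$. Also, $(0,k)$ is a $k$-ladder for $k=(1-\gamma)/c$. Hence
\[
(1-\gamma)/c\le\kappa(c,\gamma)\le1-\gamma.
\]
A $k$-ladder remains one if we delete all terms after the first term that is at
least $k$. The following lemma creates some room in \eqref{L}.

\begin{lemma}\label{room}
Let $0<k<\kappa(c,\gamma)$. There exist $c'>c$, $\varepsilon>0$ and
$0=z_0<\dots<z_m$, with $z_{m-1}<1$ and $z_m>k$, such that
\begin{equation}\label{Lroom}
c'z_i+\sum_{j\ge i:\ z_j<c'z_i}(k+\gamma-z_j)_+\le1+z_{i-1}-\varepsilon,
\qquad i=1,\dots,m.
\end{equation}
\end{lemma}

\begin{proof}
Take $k'>k$ and a $k'$-ladder $(\zeta_i)$ with $\zeta_{m-1}<k'<1$. Choose
$\alpha\in(0,1)$ with $\alpha(k'+\gamma)>k+\gamma$. Then $\alpha k'>k$. For
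$\varepsilon\ge0$, put $z_i=\alpha\zeta_i^{1+\varepsilon}$ and
$c'=c^{1+\varepsilon}$. Since $z_j<c'z_i$ is equivalent to $\zeta_j<c\zeta_i$,
the range of summation in \eqref{Lroom} does not depend on $\varepsilon$. At
$\varepsilon=0$ we have $z_m>k$, and the left side of \eqref{Lroom} is at most
$\alpha(1+\zeta_{i-1})<1+z_{i-1}$. By continuity, every sufficiently small
$\varepsilon>0$ works.
\end{proof}

\section{Main results}
\subsection{Outliers and the largest order statistic}
Throughout this subsection we work in the following set-up.

\begin{assumption}\label{A1}
The distribution functions $G_1(x)=F_1(\lambda_1x)$ and $G_2(x)=F_2(\lambda_2x)$
vanish at $0$, are continuous and strictly increasing on $[0,\infty)$, and
satisfy $G_1<G_2$ on $(0,\infty)$. With $\bar G_i=1-G_i$,
\begin{equation}\label{tail}
\lim_{x\to\infty}\frac{\log\bar G_2(x)}{\log\bar G_1(x)}=c\in(1,\infty).
\end{equation}
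We have $X_i\sim G_1$ for $i\le p$ and $X_j\sim G_2$ for $p<j\le n$. Here
$1\le p=p_n<n$, $q=n-p$, and $\gamma_n=\log_np\to\gamma\in[0,1)$.
\end{assumption}

For example, let $F_1=F_2=F$ and $\lambda_1<\lambda_2$. Suppose that $F$ has a
Weibull-type tail, that is, $-\log\bar F$ is regularly varying at infinity with
index $\beta>0$. Then \eqref{tail} holds with $c=(\lambda_2/\lambda_1)^\beta$.
This covers exponential, gamma, Weibull and half-normal baselines.

Put $S_i=\bar G_1(X_i)$ for $i\le p$ and $S_j=\bar G_2(X_j)$ for $j>p$. These
variables are uniform on $(0,1)$. Define
\[
A=\min_{i\le p}S_i,\qquad B=\min_{j>p}S_j,\qquad h=\bar G_1\circ\bar G_2^{-1}.
\]
The function $h$ is strictly increasing, $h(s)>s$ on $(0,1)$, and
\begin{equation}\label{hform}
P_n(C)=\PP(A<h(B)),\qquad h(s)=s^{1/c+o(1)}\quad(s\downarrow0).
\end{equation}
For a common Weibull baseline $F(x)=1-e^{-x^\beta}$, we have exactly
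$h(s)=s^{1/c}$. If $C$ is exchangeable, then
\begin{equation}\label{blind}
P_n(C)\ge\PP(A\le B)\ge p/n.
\end{equation}
We abbreviate $P_n(C_\psi)$ to $P_n(\psi)$. For $\psi\in\Psi_\infty$,
Lemma~\ref{known}(ii) allows us to take $S_i=b(\xi_i/M)$.

The first theorem shows that familiar copulas already do worse than
independence, by a constant factor.

\begin{theorem}\label{fixed}
Let Assumption~\ref{A1} hold with a common Weibull baseline and fixed $p$, and
put $\rho=1/c$. Let $\psi\in\Psi_\infty$ satisfy $\EE M<\infty$ and
$\phi(\rho u)=O(\phi(u))$ as $u\downarrow0$. Then
\[
\lim_{n\to\infty}n^{\rho}P_n(\psi)
=p\,\Gamma(1+\rho)\,\frac{\EE M^{1-\rho}}{(\EE M)^{1-\rho}}.
\]
The last fraction equals $1$ under independence and is less than $1$ otherwise.
\end{theorem}

\begin{proof}
We may assume $\EE M=1$. Put $T=a\circ h\circ b$. The variable
$\xi=q\min_{j>p}\xi_j$ is standard exponential, and conditioning on $M$ and
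$\xi$ gives
\[
P_n(\psi)=\EE\Big[1-\exp\big\{-pM\,T\big(\xi/(qM)\big)\big\}\Big].
\]
As $t\downarrow0$ we have $b(t)\sim t$, so $T(t)\sim t^\rho$. Since
$1-(1-u)^\rho\ge\rho u$, we also have $T(t)\le\phi(\rho\psi(t))=O(t)$ as
$t\to\infty$. Hence $T(t)\le L(t^\rho+t)$ for some constant $L$. After
multiplication by $q^\rho$, the integrand tends to $pM^{1-\rho}\xi^\rho$ and is
bounded by $pL(M^{1-\rho}\xi^\rho+\xi)$. Dominated convergence gives the limit.
Independence corresponds to constant $M$, so the last assertion is Jensen's
inequality.
\end{proof}

\begin{counterexample}
Positive dependence need not expose the outliers. The Clayton generator
$\psi(t)=(1+t)^{-1/\theta}$, $\theta>0$, has a gamma frailty and satisfies the
conditions of Theorem~\ref{fixed}. The fraction in that theorem is
$\theta^{1-\rho}\Gamma(1/\theta+1-\rho)/\Gamma(1/\theta)$. It equals
$\sqrt{2/\pi}$ for $c=\theta=2$. It tends to $0$ as $\theta\to\infty$, although
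the copula then tends to the comonotone one.
\end{counterexample}

We turn to the worst case. The lower bound rests on one inequality, which uses
only the convexity of the generator.

\begin{lemma}\label{basic}
Let $\psi\in\Psi_n$, $0<s<1/2$ and $0<r<1$. If $q\,a(r)\le a(s)$, then
\[
P_n(\psi)\ge s\,\min\Big\{1,\frac{p\,a(h(r))}{a(2s)}\Big\}.
\]
\end{lemma}

\begin{proof}
Put $x=p\,a(h(r))$. By \eqref{hform}, the form of $C_\psi$ and the concavity of
$b$,
\[
P_n(\psi)\ge\PP(A<h(r),\,B\ge r)=b(qa(r)+x)-b(qa(r))\ge b(a(s)+x)-s.
\]
As a function of $x\ge0$, the last expression is increasing and concave. It
vanishes at $x=0$ and is at least $s$ at $x=a(2s)$. The bound follows.
\end{proof}

The next theorem extracts a ladder from any sequence of generators that hides
the outliers.

\begin{theorem}\label{lower}
Let Assumption~\ref{A1} hold and let $k>0$. Suppose that, for infinitely many
$n$, there is $\psi_n\in\Psi_n$ with $P_n(\psi_n)\le n^{-k}$. Then
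$k\le\kappa(c,\gamma)$.
\end{theorem}

\begin{proof}
We consider only these $n$, and put $K=k+\gamma$. Let $a_n$ be the function $a$
of $\psi_n$, and define $\sigma_n$ by
\[
a_n(n^{-z})=n^{-z-\sigma_n(z)},\qquad z>0.
\]
Since $a_n(s)/s$ is increasing in $s$, the function $\sigma_n$ is increasing.
Rescaling the argument of $\psi_n$, we may assume $\sigma_n(k)=0$. By Helly's
theorem, we may pass to a subsequence along which $\sigma_n$ converges to an
increasing right-continuous function $\sigma:(0,\infty)\to[-\infty,\infty]$ at
all continuity points of $\sigma$.

\emph{Step 1: two alternatives.} Fix $0<z'<z<k$, $w>0$ and $y>w/c$. We claim
that, for each large $n$, at least one of the following holds:
\begin{align}
w+\sigma_n(w)-\sigma_n(z)&\le1+z,\label{alt1}\\
y+\sigma_n(y)-\sigma_n(z')&\ge k+\gamma_n-(z-z').\label{alt2}
\end{align}
Take $s=n^{-z}$ and $r=n^{-w}$. If $q\,a_n(r)>a_n(s)$, then \eqref{alt1} holds,
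because $q\le n$. Otherwise Lemma~\ref{basic} applies. Since
$P_n(\psi_n)\le n^{-k}<s$, it gives
\[
p\,a_n(h(r))/a_n(2s)\le n^{z-k}.
\]
For large $n$ we have $h(r)\ge n^{-y}$ and $2s\le n^{-z'}$. Taking logarithms
gives \eqref{alt2}.

\emph{Step 2: $\sigma$ is finite on $(0,k)$.} Let $0<z<k$ and $z<w<cz$. Apply
Step 1 with $y=z'\in(w/c,z)$. Then \eqref{alt2} reads $z\ge k+\gamma_n$, which
is false. So \eqref{alt1} holds, and $\sigma_n(w)-\sigma_n(z)\le1$ for large
$n$. From any $z\in(0,k)$ we reach $k$ in finitely many such moves. As
$\sigma_n(k)=0$, the sequence $\sigma_n(z)$ is bounded.

\emph{Step 3: one step of the ladder.} For $u\in(0,k)$ define
\[
R(u)=\min\{y\ge u:\ y+\sigma(y)-\sigma(u)\ge K\}.
\]
The minimum exists by right-continuity, and $u<R(u)\le K$. We claim that
\begin{equation}\label{step}
w+\sigma(w)-\sigma(u)\le1+u\qquad\text{for }0<w<cR(u).
\end{equation}
By monotonicity, it suffices to treat continuity points $w$. Choose a
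continuity point $y$ with $\max\{u,w/c\}<y<R(u)$. Then
$y+\sigma(y)-\sigma(u)<K$. For continuity points $z',z$ with $u<z'<z<k$ and $z$
close enough to $u$, we have
\[
y+\sigma(y)-\sigma(z')\le y+\sigma(y)-\sigma(u)<K-(z-z').
\]
Thus \eqref{alt2} fails for large $n$, and \eqref{alt1} gives
$w+\sigma(w)-\sigma(z)\le1+z$ in the limit. Letting $z\downarrow u$ proves
\eqref{step}.

\emph{Step 4: the ladder.} Fix $0<\varepsilon<k/2$. Put $u_0=\varepsilon$ and
$u_i=R(u_{i-1})$, and stop at the first $m$ with $u_m\ge k-\varepsilon$. By the
definition of $R$,
\begin{equation}\label{incr}
\sigma(u_i)-\sigma(u_{i-1})\ge(K-u_i)_+.
\end{equation}
The procedure stops. Otherwise all these increments would exceed $\varepsilon$,
whereas $\sigma(k-\varepsilon)-\sigma(\varepsilon)$ is finite by Step 2.

Apply \eqref{step} with $u=u_{i-1}$, and let $w\uparrow cu_i$. Adding the
relevant increments \eqref{incr}, we obtain
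\[
cu_i+\sum_{j\ge i:\ u_j<cu_i}(K-u_j)_+\le1+u_{i-1},\qquad i=1,\dots,m.
\]
Put $z_0=0$, $z_i=u_i/(1+\varepsilon)$ for $i\ge1$, and
$k'=(k-\varepsilon)/(1+\varepsilon)$. Then $z_m\ge k'$ and
$k'+\gamma\le K/(1+\varepsilon)$. Dividing the last display by $1+\varepsilon$
shows that $(z_i)$ is a $k'$-ladder; for $i=1$ we use $u_0=\varepsilon$. Letting
$\varepsilon\downarrow0$ gives $k\le\kappa(c,\gamma)$.
\end{proof}

Conversely, a ladder produces a frailty that hides the outliers. This frailty
takes a few widely separated values, with probabilities of order $n^{-z_i}$. The
measures $\nu$ and $\nu'$ in the statement will let us combine the
constructions for different sample sizes.

\begin{theorem}\label{upper}
Let Assumption~\ref{A1} hold and let $0<k<\kappa(c,\gamma)$. Let $\nu$ be a
finitely supported measure on $(0,\infty)$ with total mass in $[1,\infty)$.
There are finitely supported measures $\mu_n$ on $(0,\infty)$, with total masses
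tending to $0$, such that the following holds for all large $n$. If $\nu'$ is
any measure on $(0,\infty)$ of mass at most $n^{-2}$, and the frailty of $\psi$
has law proportional to $\nu+\mu_n+\nu'$, then $P_n(\psi)\le n^{-k}$.
\end{theorem}

\begin{proof}
Choose $k_1\in(k,\kappa(c,\gamma))$ and put $K=k_1+\gamma$. Take $c'$,
$\varepsilon$ and $(z_i)$ from Lemma~\ref{room}, applied to $k_1$. By
\eqref{Lroom}, $c'z_i<2$ for all $i$. Define $t_0=0$ and
\[
t_i=z_i+\sum_{j=1}^i(K-z_j)_+,\qquad
\mu_n=\sum_{i=1}^m n^{-z_i}\,\delta_{n^{t_i}}.
\]
All estimates below are uniform in $\nu'$. The total mass of $\nu+\mu_n+\nu'$
lies between $1$ and a constant. Hence, for some constant $L$,
\begin{equation}\label{bbounds}
b(t)\le L\sum_{j=0}^m n^{-z_j}\min\{1,n^{t_j}t\}+n^{-2},
\qquad b(n^{-t_i})\ge \frac{n^{-z_i}}{L}\quad(1\le i\le m).
\end{equation}

Say that $M$ has level $0$ if it is drawn from $\nu$, and level $i$ if it is
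drawn from the $i$th atom of $\mu_n$. Level $i$ has probability $O(n^{-z_i})$,
and on this level $M/n^{t_i}$ lies between two positive constants. Let $\Omega$
be the event $\min_{j>p}\xi_j\le n^{\varepsilon-1}$. Its complement has
probability $\exp(-qn^{\varepsilon-1})$.

Fix $1\le i\le m$, and suppose that $M$ has level $i-1$ and that $\Omega$
occurs. Then $B\le b(t)$ with $t=O(n^{\varepsilon-1-t_{i-1}})$. In the sum in
\eqref{bbounds}, each term with $z_j\ge c'z_i$ is at most $n^{-c'z_i}$. Every
other term is $O(n^{t_j-z_j+\varepsilon-1-t_{i-1}})$, and for such $j$,
inequality \eqref{Lroom} gives
\[
t_j-z_j+\varepsilon-1-t_{i-1}
\le\sum_{l\ge i:\ z_l<c'z_i}(K-z_l)_++\varepsilon-1-z_{i-1}\le-c'z_i.
\]
Thus $B=O(n^{-c'z_i})$. Since $c'>c$ and $z_i>0$, it follows from \eqref{hform}
and \eqref{bbounds} that $h(B)<b(n^{-t_i})$ for large $n$.

So $A<h(B)$ requires $\xi_l<Mn^{-t_i}$ for some $l\le p$. The probability that
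$M$ has level $i-1$ and that this happens is
\[
O\big(n^{-z_{i-1}}\,p\,n^{t_{i-1}-t_i}\big)
=O\big(p\,n^{-z_i-(K-z_i)_+}\big)=O(p\,n^{-K}).
\]
The probability that $M$ has level $m$ or is drawn from $\nu'$ is at most
$n^{-k_1}+n^{-2}$. Adding these bounds gives $P_n(\psi)\le n^{-k_1+o(1)}$, which
proves the theorem.
\end{proof}

Together, the two theorems determine the worst case.

\begin{theorem}\label{main}
Under Assumption~\ref{A1}, with $\kappa=\kappa(c,\gamma)$,
\[
\inf_{\psi\in\Psi_n}P_n(\psi)=n^{-\kappa+o(1)}
\qquad\text{and}\qquad
\inf_{\psi\in\Psi_\infty}P_n(\psi)=n^{-\kappa+o(1)}.
\]
Moreover, there is one $\psi\in\Psi_\infty$ with
$\liminf_{n\to\infty}\log_nP_n(\psi)=-\kappa$.
\end{theorem}

\begin{proof}
The two equalities follow from Theorem~\ref{lower}, the inclusion
$\Psi_\infty\subset\Psi_n$, and Theorem~\ref{upper} with $\nu=\delta_1$ and
$\nu'=0$.

For the last assertion, take $0<k_r<\kappa$ with $k_r\to\kappa$, and put
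$\nu_0=\delta_1$ and $n_0=1$. Given $\nu_{r-1}$ and $n_{r-1}$, apply
Theorem~\ref{upper} with $k=k_r$ and $\nu=\nu_{r-1}$. Choose $n_r>n_{r-1}$ so
large that its conclusion holds at $n=n_r$ and the corresponding measure
$\mu^{(r)}$ has mass at most $2^{-r}n_{r-1}^{-2}$. Put
$\nu_r=\nu_{r-1}+\mu^{(r)}$.

Let the frailty law be proportional to $\delta_1+\sum_r\mu^{(r)}$. Since
$\sum_{l>r}\mu^{(l)}$ has mass at most $n_r^{-2}$, we have
$P_{n_r}(\psi)\le n_r^{-k_r}$ for every $r$. Theorem~\ref{lower} gives the
matching lower bound.
\end{proof}

We can now decide when the maximum may be reduced to a blind guess. Recall that
$\tau=(1+\sqrt5)/2$.

\begin{theorem}\label{golden}
Under Assumption~\ref{A1},
\[
\inf_{\psi\in\Psi_n}P_n(\psi)=\frac pn\,n^{o(1)}
\quad\Longleftrightarrow\quad c\le\tau.
\]
More precisely, put $D=c-1-1/c$. If $c\le\tau$, then $\kappa(c,\gamma)=1-\gamma$.
If $c>\tau$, then $D>0$ and $\kappa(c,\gamma)\le(1-\gamma)\,c/(c+D)$.
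\end{theorem}

\begin{proof}
By Theorem~\ref{main}, it suffices to prove the assertions about $\kappa$. Note
that $D\le0$ exactly when $c\le\tau$. For a given $k$, write $K=k+\gamma$ and
$\eta=1-K$.

\emph{Case I: $c\le\tau$.} Let $0<k<1-\gamma$, so that $\eta>0$. Put
$z_i=kc^{i-m}$ for $1\le i\le m$. The sum in \eqref{L} contains only $j=i$, and
\eqref{L} becomes
\[
(c-1)z_i\le\eta+z_{i-1}.
\]
For $i\ge2$ this reads $Dz_i\le\eta$, which is true. For $i=1$ it holds once $m$
is large. Hence $\kappa(c,\gamma)=1-\gamma$.

\emph{Case II: $c>\tau$.} Take any $k$-ladder. Let $l$ be the largest index with
$z_{l-1}\le z_l/c$; it exists because $z_0=0$. Keeping only the term $j=l$ in
the $l$th inequality of \eqref{L}, we get
\begin{equation}\label{Dz}
Dz_l\le\eta.
\end{equation}
If $l=m$, then $Dk\le\eta$. If $l<m$, then $z_{l+1}<cz_l$ by the choice of $l$.
The term $j=l+1$ is then also present, so $Dz_l+K-z_{l+1}\le\eta$. Since $c>D$,
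\eqref{Dz} gives
\[
k\le K\le\eta+(c-D)z_l\le c\eta/D.
\]
In both cases $Dk\le c\eta=c(1-\gamma-k)$, which is the stated bound.
\end{proof}

For Weibull marginals, the factor $n^{o(1)}$ can be made logarithmic.

\begin{theorem}\label{logs}
Let Assumption~\ref{A1} hold with a common Weibull baseline. Then
\[
\inf_{\psi\in\Psi_\infty}P_n(\psi)=
\begin{cases}
O\big((p/n)\log n\big), & c<\tau,\\
O\big((p/n)\log n\,\log\log n\big), & c=\tau.
\end{cases}
\]
\end{theorem}

\begin{proof}
Put $\ell=\log n$ and $\varepsilon=1/16$. For large $n$, choose $w_1,\dots,w_m$
with
\[
w_{i+1}=\varepsilon w_i^c,\qquad w_m=\frac{2\ell}{\varepsilon^2q},
\qquad \varepsilon4^{-c}<w_1\le\frac14.
\]
This is done by running the recursion backwards from $w_m$, and it takes
$m=O(\log\log n)$ steps. Put $w_0=1-\sum_{i\ge1}w_i\ge1/2$. Let $M=M_i$ with
probability $w_i$, where
\[
M_0=1,\qquad M_i=M_{i-1}\,\varepsilon q\,w_i^{c-1}/\ell.
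\]
For $i\ge2$ we have $w_{i-1}\le w_i^{1/c}/\varepsilon$. Since $c-1/c\le1$, this
gives
\[
\frac{w_iM_i}{w_{i-1}M_{i-1}}
\ge\frac{\varepsilon^2q}{\ell}\,w_i^{c-1/c}
\ge\frac{\varepsilon^2q}{\ell}\,w_m=2.
\]
For $i=1$ the ratio is also at least $2$ when $n$ is large, because $w_1$ is
bounded away from $0$. Hence, for $1\le i\le m$,
\[
b(t)\le t\sum_{j\le i}w_jM_j+\sum_{j>i}w_j\le2tw_iM_i+2\varepsilon w_i^c.
\]

Outside an event of probability $1/n$, we have $\min_{j>p}\xi_j\le\ell/q$. If
in addition $M=M_{i-1}$, then $B\le4\varepsilon w_i^c\le(w_i/2)^c$. Thus
$h(B)\le w_i/2<b(1/M_i)$, and $A<h(B)$ requires $\xi_l<M_{i-1}/M_i$ for some
$l\le p$. Therefore
\[
P_n(\psi)\le\frac1n+w_m+\frac{p\ell}{\varepsilon q}\sum_{i=1}^m w_{i-1}w_i^{1-c}.
\]
The first term of the sum is bounded. For $i\ge2$, the $i$th term is at most
$w_i^{-D}/\varepsilon$, where $D=c-1-1/c\le0$. As $w_i\le4^{-i}$, the sum is
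$O(1)$ if $c<\tau$ and $O(m)$ if $c=\tau$.
\end{proof}

Next we take $\gamma=0$, which includes any fixed number of outliers, and write
$\kappa(c)=\kappa(c,0)$. For $1<c<4$ define
\[
v_0=0,\qquad v_1=1,\qquad v_{j+1}=c\,(v_j-v_{j-1}).
\]
If $2\cos\vartheta=\sqrt c$ with $0<\vartheta<\pi/3$, then
$v_j=c^{(j-1)/2}\sin(j\vartheta)/\sin\vartheta$, so this sequence takes negative
values. Let $N$ be the first index with $v_{N+1}\le v_N$, and put $H=v_N$. Note
that $H\ge v_2=c$.

\begin{theorem}\label{values}
\begin{itemize}
\item[(i)] If $c\ge4$, then $\kappa(c)=1/(c-1)$.
\item[(ii)] If $1<c<4$, then
\[
\frac1{1+cH}\le1-(c-1)\kappa(c)\le\frac1{1+(c-1)H}.
\]
In particular, $1/c<\kappa(c)<1/(c-1)$.
\item[(iii)] If $\tau\le c\le2$, then $\kappa(c)=1/c+1/c^2$.
\end{itemize}
\end{theorem}

\begin{proof}
Since $\gamma=0$, a term $z_j\ge k$ contributes nothing to the sums in
\eqref{L}. We may therefore restrict attention to ladders with $z_m=k$. Put
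\[
\Delta=1-(c-1)k,\qquad x_j=k-z_{m-j},
\]
so that $0=x_0<x_1<\dots<x_m=k$. Then \eqref{L} is equivalent to
\begin{equation}\label{Lx}
x_{j+1}+\sum_{i\in W_j}x_i-cx_j\le\Delta,\qquad j=0,\dots,m-1,
\end{equation}
where $W_j=\{0\le i\le j:\ k-x_i<c(k-x_j)\}$. We always have $j\in W_j$. The
case $j=0$ gives $0<x_1\le\Delta$. Hence $\kappa(c)\le1/(c-1)$ for every $c>1$.

(i) Let $0<k<1/(c-1)$, and take $x_j=k2^{j-m}$ for $1\le j\le m$. For $j\ge1$,
the left side of \eqref{Lx} is at most $(4-c)x_j\le0$. For $j=0$, \eqref{Lx}
holds once $m$ is large.

(ii) Summing the recursion gives $\sum_{i\le j+1}v_i-cv_j=1$. Take
$k=H/(1+(c-1)H)$, so that $\Delta=1/(1+(c-1)H)$ and $k=H\Delta$. Then
$x_j=v_j\Delta$, $0\le j\le N$, satisfies \eqref{Lx}. This proves the right-hand
inequality. It also gives $\kappa(c)>1/c$, since $H>1$.

For the left-hand inequality, take any $k$-ladder, and let $J$ be the least
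index with $x_J\ge k(1-1/c)$. For $0\le j<J$ we have $c(k-x_j)>k$, so
$W_j=\{0,\dots,j\}$. Set $x_i=0$ for $i<0$, and put
\[
y_j=\sum_{i\le j+1}x_i-cx_j.
\]
Then $y_j\le\Delta$ for every integer $j<J$. By the recursion for $v_j$,
\[
\sum_{r=1}^N(v_r-v_{r-1})\,y_{J-r}
=x_J+(v_N-v_{N+1})\,x_{J-N}+v_N\sum_{i<J-N}x_i\ge x_J.
\]
Indeed, for $1\le s\le N$, the coefficient of $x_{J-s}$ on the left is
$v_{\min\{s+1,N\}}-v_{s+1}$. The weights $v_r-v_{r-1}$ are positive and add up
to $H$. Therefore
\[
H\Delta\ge x_J\ge k(1-1/c)=(1-\Delta)/c,
\]
that is, $\Delta\ge1/(1+cH)$.

(iii) The case $c=\tau$ is in Theorem~\ref{golden}, so let $\tau<c\le2$. Put
$k_0=1/c+1/c^2$, and note that $1-k_0=D/c>0$. Take $z_i=c^{i-m}$ for $1\le i<m$
and $z_m=k_0$. With $k=k_0$, \eqref{L} is an equality for $i=m$. For $i<m$ it
reads $(c-1)z_i\le D/c+z_{i-1}$. This holds for $i\ge2$ because $z_i\le1/c$, and
for $i=1$ once $m$ is large. Hence $\kappa(c)\ge k_0$.

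Suppose that there is a $k$-ladder with $k>k_0$. Then $1-k<D/c$ and
$\Delta<1/c^2$. Let $l$ be as in Case II of the proof of Theorem~\ref{golden},
and put $j=m-l$. By \eqref{Dz}, $z_l<1/c$, and so $z_{l-1}<1/c^2$. Hence
\begin{equation}\label{contra}
x_{j+1}=k-z_{l-1}>1/c>c\Delta.
\end{equation}
As $x_1\le\Delta$, we must have $j\ge1$. Then $z_{l+1}<cz_l$, which means that
$j-1\in W_j$. Two applications of \eqref{Lx} give
\[
x_{j+1}\le\Delta+(c-1)x_j-x_{j-1},\qquad x_j\le\Delta+(c-1)x_{j-1}.
\]
Thus $x_{j+1}\le c\Delta+c(c-2)x_{j-1}\le c\Delta$, contradicting
\eqref{contra}.
\end{proof}

To see what the Archimedean assumption contributes, we compare it with
exchangeability alone. The next proof uses a union bound and a coupling that
nearly attains it, in the spirit of the maximally dependent variables of
\citet{LR}.

\begin{theorem}\label{exch}
Let Assumption~\ref{A1} hold with $\gamma=0$. The infimum of $P_n(C)$ over all
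exchangeable $n$-dimensional copulas is $n^{-\min\{1,1/(c-1)\}+o(1)}$.
\end{theorem}

\begin{proof}
By \eqref{blind}, $P_n(C)\ge1/n$. Also, for $0<r<1$,
\[
P_n(C)\ge\PP(S_1<h(r))-\PP(B<r)\ge h(r)-nr.
\]
For $r=n^{-w}$ with $w>c/(c-1)$, the right side is $n^{-w/c+o(1)}$. Letting
$w\downarrow c/(c-1)$ completes the lower bound.

For the upper bound, fix $c'>c$. By \eqref{hform}, there is $L\ge1$ such that
$g(w)=w^{c'}/L$ satisfies $h(g(w))<w$ on $(0,1]$. For $n>L$, put
$s_n=(L/n)^{1/(c'-1)}$, so that $g'\ge1/n$ on $[s_n,1]$. The image under $g$ of
the measure $n^{-1}dw$ on $[s_n,1]$ therefore has a density $f\le1$, and
$\int f\le1/n$.

Define a subprobability law for $(S_1,\dots,S_n)$ as follows. Draw $w$ with
density $1-f$ on $[s_n,1]$. Give the value $g(w)$ to one uniformly chosen
coordinate, and the value $w$ to all the others. This law is exchangeable, its
mass is at least $1-s_n-1/n$, and its marginal density is at most $(1-f)+f=1$.
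Place the missing mass on the main diagonal so that the marginals become
uniform. Then $(1-S_1,\dots,1-S_n)$ defines an exchangeable copula $C$.

If the chosen coordinate is regular, then $A=w>h(g(w))=h(B)$. Hence
$P_n(C)\le(p+1)/n+s_n$. It remains to let $c'\downarrow c$.
\end{proof}

Theorems~\ref{main}, \ref{golden}, \ref{values} and \ref{exch} give the second
threshold.

\begin{corollary}\label{two}
Let Assumption~\ref{A1} hold with $\gamma=0$. The infima of $P_n$ over
Archimedean copulas and over all exchangeable copulas agree up to a factor
$n^{o(1)}$ if and only if $c\le\tau$ or $c\ge4$.
\end{corollary}

\begin{example}
Consider exponential lifetimes with one outlier, whose mean is $c$ times the
regular mean. The table gives the exponent $k$ in $P_n=n^{-k+o(1)}$. For $c=3$
we use $(v_j)=(0,1,3,6,9,9,\dots)$, so that $H=9$.
\begin{center}
\begin{tabular}{lcccc}
\hline
 & $c=3/2$ & $c=2$ & $c=3$ & $c=4$\\
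\hline
independence & $2/3$ & $1/2$ & $1/3$ & $1/4$\\
worst Archimedean & $1$ & $3/4$ & in $[9/19,\,27/56]$ & $1/3$\\
worst exchangeable & $1$ & $1$ & $1/2$ & $1/3$\\
\hline
\end{tabular}
\end{center}
For $c=2$, the sequence $(0,\frac14,\frac12,\frac34)$ is an optimal ladder. Up to
the perturbation in Lemma~\ref{room}, the corresponding frailty takes the values
$1$, $n^{3/4}$, $n^{5/4}$, $n^{3/2}$ with probabilities proportional to $1$,
$n^{-1/4}$, $n^{-1/2}$, $n^{-3/4}$.
\end{example}

\subsection{Outliers and the smallest order statistic}
For a series system, we ask whether a short-lived outlier causes the failure.
Following \citet{DK}, we now model the dependence through the survival copula.

\begin{assumption}\label{A2}
The set-up is that of Assumption~\ref{A1}, except that $G_1>G_2$ on
$(0,\infty)$, and \eqref{tail} is replaced by
\[
\lim_{x\downarrow0}\frac{\log G_2(x)}{\log G_1(x)}=c\in(1,\infty).
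\]
\end{assumption}

For example, a common Fr\'echet baseline $F(x)=\exp(-x^{-\beta})$ with
$\lambda_1>\lambda_2$ gives $c=(\lambda_1/\lambda_2)^\beta$. For a sample with
survival copula $C$, put
\[
Q_n(C)=\PP\Big(\min_{i\le p}X_i<\min_{j>p}X_j\Big).
\]

\begin{theorem}
Under Assumption~\ref{A2}, the conclusions of Theorems~\ref{main} and
\ref{golden} hold with $Q_n$ in place of $P_n$. If $\gamma=0$, so do those of
Theorem~\ref{exch} and Corollary~\ref{two}.
\end{theorem}

\begin{proof}
The vector $(1/X_1,\dots,1/X_n)$ has copula $C$ and marginal survival functions
$G_1(1/x)$ and $G_2(1/x)$. It satisfies Assumption~\ref{A1}, and its probability
\eqref{defP} equals $Q_n(C)$.
\end{proof}

A common Weibull baseline does not satisfy Assumption~\ref{A2}, because the
limit there is $1$. Our last result shows that, for this baseline, a frailty
survival copula never hides the outliers from either extreme. For the maximum,
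it therefore matters whether the copula or the survival copula is taken to be
Archimedean.

\begin{theorem}
Let $F(x)=1-e^{-x^\beta}$ and $0<\lambda<\lambda'$. Consider a sample made of a
long-lived group with marginal $F(\lambda x)$ and a short-lived group with
marginal $F(\lambda'x)$, of any positive sizes. Suppose that its survival copula
is $C_\psi$ with $\psi\in\Psi_\infty$. Then the probability that $X_{1:n}$ comes
from the short-lived group, and the probability that $X_{n:n}$ comes from the
long-lived group, are at least their values under independence.
\end{theorem}

\begin{proof}
Put $c=(\lambda'/\lambda)^\beta$ and $\omega=-\log\psi$. The function $\omega$ is
strictly increasing and concave, and $\omega(0)=0$. Hence
$c\,\omega(t)\ge\omega(ct)$. By Lemma~\ref{known}(ii), we may take
$(\lambda X_i)^\beta=\omega(\xi_i/M)$ for long-lived $i$ and
$(\lambda'X_j)^\beta=\omega(\xi_j/M)$ for short-lived $j$. Define an independent
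sample with the same marginals by $(\lambda Y_i)^\beta=\xi_i$ and
$(\lambda'Y_j)^\beta=\xi_j$. If $Y_i>Y_j$, then $c\xi_i>\xi_j$, and so
\[
c\,\omega(\xi_i/M)\ge\omega(c\xi_i/M)>\omega(\xi_j/M).
\]
This says that $X_i>X_j$. Each of the two events thus occurs for the dependent
sample whenever it occurs for the independent one.
\end{proof}

\section{Concluding remarks}
Under Assumption~\ref{A1}, we determined the exponent of the least probability
that the maximum of an Archimedean sample is an outlier. Allowing all
$n$-dimensional generators, including negatively dependent ones, gives the same
exponent as allowing only frailty models. On this scale, the maximum can be made
no better than a blind guess exactly when $c$ is at most the golden ratio. For
$\gamma=0$, the Archimedean structure improves on exchangeability exactly when
$c$ lies strictly between the golden ratio and $4$.

Two questions remain open. First, we have no closed form for $\kappa(c,0)$ when
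$2<c<4$, or for $\kappa(c,\gamma)$ when $\gamma>0$ and $c>\tau$. In these ranges
the exponent is given by Definition~\ref{ladder} and the bounds above. Second,
we do not know whether the logarithmic factors in Theorem~\ref{logs} are needed.

\end{document}
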